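# Hybrid Probabilistic Inference over Fixed Constraint Languages: A Decidable Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted model integration (WMI) performs probabilistic inference over continuous and discrete variables under logical and arithmetic constraints. Its tractability has been studied mainly through the primal graph. We determine which *constraints and weights* allow exact inference on every graph. For each finite language of SMT($\mathcal{LRA}$) constraints over bounded variables, with nonnegative polynomial weights and arbitrary arities, we prove that WMI is either solvable in polynomial time or #P-hard. The criterion separating the two cases is decidable. In particular, any one constraint whose solution set is not a finite union of boxes, up to measure zero, makes inference #P-hard. The proof rests on a result for arbitrary bounded nonnegative potentials, zeros allowed: a connected potential has a #P-hard partition function unless it has rank one or is Gaussian in suitable features.

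## 1 Introduction

Large probabilistic models are usually assembled from a few templates. A model of a robot fleet, for example, may contain thousands of arrival times but only a handful of rules: one robot precedes another, two keep a safety gap, a delay makes a fault more likely. The rules are fixed in advance, while the graph of their applications changes from one query to the next.

For discrete variables, counting dichotomies say exactly which templates permit efficient inference [5–10]. These theorems need a finite domain, and their basic criterion is false without one. A connected nonnegative matrix of rank at least two is #P-hard [6], yet a Gaussian potential has infinite rank and is tractable.

Weighted model integration (WMI) [4] expresses hybrid models through Satisfiability Modulo Theories (SMT). Zeng, Yan, Morettin, Vergari and Van den Broeck [1] set out to locate its tractability boundary. They proved hardness on chains and at treewidth two, and gave a quasi-polynomial message passing algorithm for trees of logarithmic diameter. Since so few graphs are tractable, one must ask what can be gained by restricting the constraints instead. We answer this for every finite language.

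> **Main result.** Let $\Gamma$ be a finite language of nonnegative piecewise polynomial SMT($\mathcal{LRA}$) factors. If $\Gamma$ is *box-balanced*, then $\mathsf{WMI}(\Gamma)$ is solvable exactly in polynomial time. Otherwise it is #P-hard, even to compute polynomially many bits of the answer. It is decidable whether $\Gamma$ is box-balanced.

The main work is the lower bound. We show that a non-Gaussian potential has a nonzero higher cumulant somewhere in its spectral expansion, and that one such cumulant suffices to count satisfying assignments.

Section 2 fixes the setting. Section 3 states the criterion and the hardness results, and Section 4 gives the algorithms. Complete proofs are in the Appendix.

## 2 Background

**Notation.** We write $[n]=\{1,\dots,n\}$, and $[\![\Phi]\!]$ for the indicator of $\Phi$. Identities between functions hold almost everywhere. Hardness is under polynomial-time Turing reductions.

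**SMT factors.** A *factor* is a function $f:[0,1]^r\to[0,\infty)$ that equals a rational polynomial on each open region of a finite arrangement of rational hyperplanes. An SMT($\mathcal{LRA}$) formula with nonnegative polynomial literal weights defines a factor. Other bounded ranges can be rescaled. A Boolean variable can be replaced by the atom $Z>1/2$, which changes the integral by a factor of two. A *language* $\Gamma$ is a finite set of factors.

**Weighted Model Integration.** An instance of $\mathsf{WMI}(\Gamma)$ lists variables $X_1,\dots,X_n$ and a multiset of factors from $\Gamma$, each applied to a tuple of distinct variables. The task is to integrate their product over $[0,1]^n$. To allow repeated arguments, add to $\Gamma$ the finitely many factors obtained by identifying variables.

A *marginal* $M(\mathbf x,\mathbf y)$ of an instance is obtained by integrating out all variables outside two disjoint tuples $\mathbf x,\mathbf y$. It is again piecewise polynomial.

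**Kernels and blocks.** A *kernel* is a bounded measurable function $M:X\times Y\to[0,\infty)$ on probability spaces $(X,\mu)$ and $(Y,\nu)$. For a simple bipartite graph $G$ with designated sides, let

$$Z_M(G)=\int\prod_{uv\in E(G)}M(x_u,y_v)\,\prod_u d\mu(x_u)\prod_v d\nu(y_v).$$

The problem $\mathsf Z(M)$ asks for $Z_M(G)$ to within $2^{-b}$, given $G$ and $b$ in unary.

Every kernel vanishes outside countably many *blocks* $X_c\times Y_c$. Here the $X_c$ are disjoint, the $Y_c$ are disjoint, and each block is connected: it has no zero rows or columns and cannot be split further [17, Lemma 5.17]. The *rank* and *norm* of a block are those of its integral operator on $L^2$. If all blocks have rank one, then almost every two rows are linearly dependent or orthogonal. A nonnegative matrix with this property is called *block-rank-one*.

**Gaussian blocks.** For $0<t<1$, Mehler's formula reads

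$$K_t(a,b):=\frac1{\sqrt{1-t^2}}\exp\frac{2tab-t^2a^2-t^2b^2}{2(1-t^2)}=\sum_{j\ge0}t^j\,\mathrm{He}_j(a)\,\mathrm{He}_j(b),$$

where the $\mathrm{He}_j$ are the orthonormal Hermite polynomials. A block is *Gaussian* if on it

$$M(x,y)=\alpha(x)\beta(y)\prod_iK_{t_i}(a_i(x),b_i(y)),$$

subject to the following conditions.

- The functions $\alpha,\beta$ are bounded and positive.
- For every real $D>0$, the features $a_i$ are jointly Gaussian under the normalization of $\alpha^D\mu$. For $D=2$ they are independent and standard. The same holds for the $b_i$ under $\beta^D\nu$.
- The product is nonempty. If infinite, it is an $L^2$ limit for the measures with $D=2$.

If $M$ is one Gaussian block with finitely many features, then $Z_M(G)$ is a Gaussian integral and has a determinant formula. For example, $M=e^{-(x-y)^2}$ with standard normal $\mu,\nu$ gives $Z_M(G)=\det(I+2L_G)^{-1/2}$, where $L_G$ is the Laplacian.

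## 3 On the inherent hardness of a fixed language

We first show that, among connected kernels, Gaussians are the only exception to the rank criterion.

**Theorem 1.** *Let $M$ be a kernel that has blocks of rank at least two. Suppose that, among these blocks, one of maximum norm is not Gaussian. Then $\mathsf Z(M)$ is #P-hard.*

*Sketch of proof.* A long path acts as a weak interaction between its ends. Polynomially many oracle calls give a high moment of a sum of logarithms of such interactions, with roots of unity as coefficients. We choose the coefficients so that the leading term of the moment–cumulant expansion is a single diagram, a torus, weighted by the number of its tilings. If the block is not Gaussian, this term is large enough to be read off. See Appendix A.1. ∎

Now fix a language $\Gamma$. Cut $[0,1]$ at every $t$ for which a hyperplane $x_i=t$ occurs in $\Gamma$. Call the resulting intervals $J_1,\dots,J_p$ *cells*, and write $\bar x$ for the index of the cell containing $x$. The *mass matrix* of a marginal $M(\mathbf x,\mathbf y)$ lists its integrals over products of cells, with rows indexed by $\bar{\mathbf x}$ and columns by $\bar{\mathbf y}$.

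We call $\Gamma$ **box-balanced** if three conditions hold.

- **(B1)** Every $f\in\Gamma$ has the form
$$f(x_1,\dots,x_r)=c_f(\bar x_1,\dots,\bar x_r)\prod_i g_{f,i}(x_i),$$
where $c_f\ge0$ is rational and each $g_{f,i}$ is a nonzero, nonnegative rational polynomial on each cell.
- **(B2)** The supports of the $c_f$ have a common Mal'tsev polymorphism. That is, some $\varphi:[p]^3\to[p]$ with $\varphi(a,b,b)=\varphi(b,b,a)=a$, applied coordinatewise, maps any three tuples of $\operatorname{supp}c_f$ into $\operatorname{supp}c_f$.
- **(B3)** In every instance, the $p\times p$ mass matrix of any two variables is block-rank-one.

Conditions (B2) and (B3) correspond to the balance conditions for finite domains [8, 9].

**Theorem 2.** *If $\Gamma$ is not box-balanced, then $\mathsf{WMI}(\Gamma)$ is #P-hard, even to within $2^{-b}$ with $b$ in unary.*

*Sketch of proof.* A piecewise polynomial has finite rank locally, so it has no Gaussian block. By Theorem 1, we have hardness unless all blocks of all marginals have rank one. That property forces (B1)–(B3). See Appendix A.2. ∎

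So a single factor is already hard if its polynomial changes across an oblique facet, or if one of its pieces is not a product of univariate polynomials.

## 4 BOX-WMI: exact inference for box-balanced languages

**Reduction to cells.** Let $\Gamma$ be box-balanced and fix an instance. Let $G_v$ be the product of the functions $g_{f,i}$ applied to $X_v$, and put $u_v(a)=\int_{J_a}G_v>0$. The answer is $\sum_{d\in[p]^n}F(d)$, where

$$F(d)=\prod_{(f,S)}c_f(d_S)\prod_vu_v(d_v)$$

and $(f,S)$ ranges over the factors and their scopes. Call $d$ *feasible* if $F(d)>0$. Let $F_i(d_1,\dots,d_i)$ be the sum of $F$ over the later coordinates.

The weights $u_v$ come from an infinite family, so this is not a fixed finite-domain language. The elimination scheme of Cai, Chen and Lu [9] nevertheless applies.

**Proposition 3.** *Whenever $F_i(d_1,\dots,d_{i-1},a)>0$, the ratio*
$$\pi_i(a)=F_i(d_1,\dots,d_{i-1},a)\,/\,F_{i-1}(d_1,\dots,d_{i-1})$$
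*depends only on $i$ and $a$.*

**Algorithm 1 (BOX-WMI).**

1. Compute all $u_v(a)$. If no assignment is feasible, return $0$.
2. For $i=n,\dots,1$, and each $a$ for which some feasible $d$ has $d_i=a$:
   - Fix such a $d$. For each $b\in[p]$, seek a feasible $d^b$ extending $(d_1,\dots,d_{i-1},b)$.
   - Set $s_b=F(d^b)/\prod_{j>i}\pi_j(d^b_j)$, or $s_b=0$ if there is no such $d^b$.
   - Set $\pi_i(a)=s_a/\sum_bs_b$.
3. Return $F(d)/\prod_i\pi_i(d_i)$ for any feasible $d$.

**Theorem 4.** *If $\Gamma$ is box-balanced, BOX-WMI solves $\mathsf{WMI}(\Gamma)$ exactly in polynomial time.*

**Amortizing queries.** If the integral is positive, the density of $X_1$ on $J_a$ is $\pi_1(a)G_1/u_1(a)$. Thus $n$ runs give all univariate marginals. After that, each univariate query or moment costs one univariate integral, as in [1], but now on an arbitrary primal graph.

**Recognizing tractable languages.** Condition (B3) ranges over all instances, and so involves infinitely many moments of the weights. It can still be tested.

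**Theorem 5.** *It is decidable whether a given language is box-balanced.*

## 5 Related Work

Polynomial-time WMI algorithms are known for trees of bounded diameter [1–3]. The lower bounds of [1] put the numbers of a subset sum instance into the atoms, so their language is not fixed. Zeng et al. [3] also prove hardness for two-variable clauses by encoding #2SAT.

On finite domains, dichotomies are known for graph homomorphisms [5, 6] and for counting CSPs with no weights [7, 8], nonnegative weights [9] and complex weights [10]. Later refinements cover bounded degree [11] and planar graphs [12]. Closest to our main result is [9], which corresponds to factors that are constant on boxes. For continuous variables, hardness was known for particular families: knapsack polytopes [13], order polytopes [14], and order polytopes of height two [15].

Several ingredients are borrowed. Algorithm 1 adapts [9]. The derivation of (B2), and the use of a power of the language in Theorem 5, follow [8]. Recovering a structure from its partition functions is in the spirit of [20]. Subdividing and duplicating edges is standard [5, 6], and degree-dependent vertex weights are handled for finite domains in [11]. Our torus bound is an elementary case of reflection positivity [19]. The finite-domain interpolation arguments use finitely many eigenvalues, and the cumulant argument of Theorem 1 replaces them.

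## 6 Examples

| Language | Complexity | Reason |
|---|---|---|
| $[\![x<y]\!]$ | #P-hard | (B1) fails |
| $[\![\lvert x-y\rvert>1/3]\!]$ | #P-hard | (B1) fails |
| the weight $x+y$, with no constraint | #P-hard | (B1) fails |
| parity and the weight $x(1-x)$ | polynomial | box-balanced |
| parity and the weight $x$ | #P-hard | (B3) fails |

Here *parity* says that an even number of $x,y,z$ exceed $1/2$. Every power of $x(1-x)$ gives the two cells equal mass, so the fourth problem reduces to counting solutions of linear equations modulo two. In the fifth, one parity factor with weight $z$ has a mass matrix proportional to $\left(\begin{smallmatrix}1&3\\3&1\end{smallmatrix}\right)$.

For $M=[\![x<y]\!]$ and $G$ on $n$ vertices, $n!\,Z_M(G)$ counts the linear extensions of a poset of height two. So the first row recovers the hardness of that problem, conjectured in [14] and proved by Dittmer and Pak [15].

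## 7 Conclusions

Every finite WMI language is either tractable on all graphs or #P-hard, and one can decide which. In the tractable languages, variables interact only through threshold tests. Any genuinely arithmetic interaction requires a restriction on the graph, or approximation. Our reduction uses graphs of unbounded degree and assumes nonnegative weights. Bounded degree and signed weights are not settled here.

## References

1. Z. Zeng, F. Yan, P. Morettin, A. Vergari, G. Van den Broeck. Hybrid probabilistic inference with logical constraints: tractability and message passing. arXiv:1909.09362, 2019.
2. Z. Zeng, G. Van den Broeck. Efficient search-based weighted model integration. UAI, 2019.
3. Z. Zeng, P. Morettin, F. Yan, A. Vergari, G. Van den Broeck. Scaling up hybrid probabilistic inference with logical and arithmetic constraints via message passing. ICML, 2020.
4. V. Belle, A. Passerini, G. Van den Broeck. Probabilistic inference in hybrid domains by weighted model integration. IJCAI, 2015.
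5. M. Dyer, C. Greenhill. The complexity of counting graph homomorphisms. *Random Struct. Algorithms*, 2000.
6. A. Bulatov, M. Grohe. The complexity of partition functions. *Theor. Comput. Sci.*, 2005.
7. A. Bulatov. The complexity of the counting constraint satisfaction problem. *J. ACM*, 2013.
8. M. Dyer, D. Richerby. An effective dichotomy for the counting constraint satisfaction problem. *SIAM J. Comput.*, 2013.
9. J.-Y. Cai, X. Chen, P. Lu. Non-negative weighted #CSPs: an effective complexity dichotomy. arXiv:1012.5659.
10. J.-Y. Cai, X. Chen. Complexity of counting CSP with complex weights. *J. ACM*, 2017.
11. A. Govorov, J.-Y. Cai, M. Dyer. A dichotomy for bounded degree graph homomorphisms with nonnegative weights. arXiv:2002.02021.
12. C. Liu, B. Meng. A dichotomy for planar graph homomorphisms with nonnegative weights. arXiv:2610.05412.
13. M. Dyer, A. Frieze. On the complexity of computing the volume of a polyhedron. *SIAM J. Comput.*, 1988.
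14. G. Brightwell, P. Winkler. Counting linear extensions. *Order*, 1991.
15. S. Dittmer, I. Pak. Counting linear extensions of restricted posets. arXiv:1802.06312.
16. A. Bulatov, V. Dalmau. A simple algorithm for Mal'tsev constraints. *SIAM J. Comput.*, 2006.
17. B. Bollobás, S. Janson, O. Riordan. The phase transition in inhomogeneous random graphs. *Random Struct. Algorithms*, 2007.
18. H. H. Schaefer. *Banach Lattices and Positive Operators*. Springer, 1974.
19. J. Fröhlich, R. Israel, E. Lieb, B. Simon. Phase transitions and reflection positivity I. *Commun. Math. Phys.*, 1978.
20. C. Borgs, J. Chayes, L. Lovász. Moments of two-variable functions and the uniqueness of graph limits. *GAFA*, 2010.
21. T. Oaku. Algorithms for integrals of holonomic functions over domains defined by polynomial inequalities. *J. Symb. Comput.*, 2013.
22. M. Saito, B. Sturmfels, N. Takayama. *Gröbner Deformations of Hypergeometric Differential Equations*. Springer, 2000.

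## A Proofs

### A.1 THEOREM 1 (Non-Gaussian kernels are #P-hard)

Scale $M$ so that $M\le1$. The letter $C$ denotes large constants that depend only on $M$ and may change between occurrences.

We write $\kappa$ for joint cumulants and $\kappa_k$ for the $k$-th cumulant of one variable. Cumulants are multilinear, add over independent summands, and in order at least two vanish when an argument is constant. A joint moment is the sum, over set partitions, of the products of the cumulants of the parts.

**Spectral set-up.** Let $\rho$ be the maximum norm in the theorem, and call the blocks of norm $\rho$ *leading*. Block norms are square-summable. So there are finitely many leading blocks, and all smaller norms are at most some $\rho'\in(0,\rho)$. Blocks of norm above $\rho$ have rank one.

By Jentzsch's theorem [18, Ch. V], the top singular value of a connected block is simple and has positive singular functions. On a leading block the singular value decomposition is therefore

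$$M=\rho\Big(\psi\psi'+\sum_i\theta_i\phi_i\phi_i'\Big),\qquad \psi,\psi'>0,\qquad 1>\theta_1\ge\theta_2\ge\dots>0.$$

Here $\psi,\phi_i$ are functions of $x$, and $\psi',\phi_i'$ are functions of $y$. Let $\theta<1$ be the largest $\theta_1$ over the leading blocks.

Bessel's inequality for the row $M(x,\cdot)$ gives $\psi^2+\sum_i\theta_i^2\phi_i^2\le\rho^{-2}$, and likewise on $Y$. In particular each singular function is bounded. A path with an odd number $\ell\ge3$ of edges, with its inner vertices integrated out, has weight

$$\rho^\ell(\psi\psi'+\delta_\ell),\qquad \delta_\ell=\sum_i\theta_i^\ell\phi_i\phi_i',\qquad\text{where}\quad \sum_{\theta_i\le\sigma}\theta_i^\ell|\phi_i\phi_i'|\le\rho^{-2}\sigma^{\ell-2}.\tag{1}$$

The same holds for even $\ell\ge4$, using the singular functions of the side containing both ends, which may coincide. On a block of norm at most $\rho'$, the weight is at most $\rho'^{\,\ell-2}$.

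On a leading block, define the probability measures $\mu_D=\psi^D\mu/z_D$ and $\nu_D=\psi'^D\nu/z_D'$. For $D\ge2$, Jensen's inequality and boundedness give $1\le z_D,z'_D\le C^D$. For odd $P$ and $\ell$, put

$$\Lambda(w)=\sum_{j=1}^P\frac{(-1)^{j-1}}jw^j,\qquad U=\Lambda\Big(\frac{\delta_\ell}{\psi\psi'}\Big).$$

The function $(\psi\psi')^PU$ is bounded, so $U\in L^m(\mu_D\otimes\nu_D)$ whenever $D\ge mP$.

**A nonzero cumulant.** In Claims 6 and 7 we work on the non-Gaussian leading block of rank at least two.

Let $\Theta$ be the set of nonempty products of the $\theta_i$, with repetitions allowed. Only finitely many such products exceed any positive number. Put $\xi_i=\phi_i/\psi$ and $\eta_i=\phi_i'/\psi'$. These are centered and orthonormal under $\mu_2$ and $\nu_2$. Let $\Pi_\tau=\sum_{\theta_i=\tau}\xi_i\eta_i$. Using formal symbols with $[\sigma][\tau]=[\sigma\tau]$, define functions $U_\tau(x,y)$ by

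$$\log\Big(1+\sum_{\tau\in\Theta}\Pi_\tau[\tau]\Big)=\sum_{\tau\in\Theta}U_\tau[\tau].$$

A *test function* is a bounded $u(y)$ with $\int u\,d\nu=0$ that is supported on $\{\psi'\ge\varepsilon\}$ for some $\varepsilon>0$. Then $U_\tau u:=\int U_\tau(\cdot,y)u(y)\,d\nu$ is a polynomial in finitely many $\xi_i$. For a given $u$ and $k$, and all large $D$, set

$$c_\tau(D)=\sum_{\sigma_1\cdots\sigma_k=\tau}\kappa^{\mu_D}(U_{\sigma_1}u,\dots,U_{\sigma_k}u).$$

**Claim 6.** *After possibly exchanging $X$ and $Y$, there are a test function $u$, an even $k\ge4$ and $\tau\in\Theta$ such that $c_\tau(D)\neq0$ for infinitely many even $D$.*

*Proof.* Suppose this fails on both sides. We show that the block is Gaussian.

*Step 1: vanishing cumulants.* The *leading coefficient* of a test function $u$ is the nonconstant $U_\sigma u$ with the largest $\sigma$, if there is one. Let $\mathcal L$ be the span of the constants and all leading coefficients. Define $\mathcal L'$ on $Y$ symmetrically.

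By polarization, for test functions $u_1,\dots,u_k$ the sum

$$\sum_{\sigma_1\cdots\sigma_k=\tau}\kappa^{\mu_D}(U_{\sigma_1}u_1,\dots,U_{\sigma_k}u_k)$$

vanishes for all large even $D$. Take $\tau$ to be the product of the indices of their leading coefficients. One term is then the joint cumulant of these coefficients, and every other term has a constant argument. So for each $h\in\mathcal L$ and even $k\ge4$, we have $\kappa_k^{\mu_D}(h)=0$ for all large even $D$.

*Step 2: each $h\in\mathcal L$ is Gaussian under every $\mu_D$ with $D>0$.* Put $\tilde h=h(x)-h(x')$ and

$$I_j(D)=\iint\tilde h^j\,(\psi(x)\psi(x'))^D\,d\mu\,d\mu.$$

The odd cumulants of $\tilde h$ vanish by symmetry. So for each $j\ge1$ and all large even $D$,

$$I_0^{\,j-1}I_{2j}=(2j-1)!!\;I_2^{\,j}.\tag{2}$$

Each side has the form $\int w^D\,d\lambda(w)$ for a positive measure $\lambda$ on a bounded subinterval of $(0,\infty)$, with $w^{D_0}\lambda$ finite for large $D_0$. By Weierstrass approximation in $w^2$, the two measures coincide. Thus (2) holds for all real $D>0$, with values in $[0,\infty]$.

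Choose $d\ge1$ such that $\psi^dh$ is bounded. For $D\ge2d$, $I_2$ is finite, so $\tilde h$ has Gaussian moments and is Gaussian. For these $D$, the function

$$\chi_D(t)=\iint e^{it\tilde h}(\psi(x)\psi(x'))^Dd\mu\,d\mu$$

satisfies $\chi_D(2t)\chi_D(0)^3=\chi_D(t)^4$. By analyticity in $D$, this identity holds for all $D>0$.

The normalized characteristic function is real and nonnegative, and it now satisfies $\chi(t)=\chi(t/2^j)^{4^j}$. Hence $4^j(1-\chi(t/2^j))$ is bounded for small $t$, and Fatou's lemma gives finite variance. Letting $j\to\infty$ shows that $\tilde h$ is Gaussian. By Cramér's theorem, independent summands of a Gaussian are Gaussian, so $h$ is Gaussian.

Since $\mathcal L$ is a vector space, its elements are jointly Gaussian. The same holds for $\mathcal L'$.

*Step 3: constructing the features.* Go through $\Theta$ in decreasing order. On reaching $\tau$, assume that we have centered orthonormal families $a_1,\dots,a_r\in\mathcal L$ and $b_1,\dots,b_r\in\mathcal L'$, under $\mu_2$ and $\nu_2$, and numbers $t_i>\tau$ in $\Theta$, such that

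$$\prod_{i\le r}K_{[t_i]}(a_i,b_i)=1+\sum_\sigma\widehat\Pi_\sigma[\sigma]\qquad\text{has}\qquad\widehat\Pi_\sigma=\Pi_\sigma\ \text{ for all }\sigma>\tau.$$

Initially $r=0$. Put $V=\Pi_\tau-\widehat\Pi_\tau$, and write $V=\sum_jf_j(x)g_j(y)$ with both finite families linearly independent.

Each $a_i$ lies in the column space of $\widehat\Pi_{t_i}=\Pi_{t_i}$, so it is orthogonal to that of $\Pi_\tau$. Also, $\widehat\Pi_\tau$ involves only products of Hermite polynomials of total degree at least two. Hence the $f_j$ are orthogonal to $1$ and to the $a_i$. Likewise the $g_j$ are orthogonal to $1$ and to the $b_i$.

Now $\log K_t(a,b)$ equals $(t+t^3+\cdots)ab$ plus terms in $a$ alone or $b$ alone. So each $U_\sigma$ with $\sigma>\tau$, and also $U_\tau-V$, is a linear combination of the $a_ib_i$ plus functions of a single variable.

The functions $1,b_i,g_j$ remain linearly independent on $\{\psi'\ge\varepsilon\}$ for small $\varepsilon$, and they are bounded there. So for each $j$ there is a test function that integrates to $1$ against $g_j$ and to $0$ against all the others. Its leading coefficient is $f_j$ plus a constant. Thus $f_j\in\mathcal L$, and symmetrically $g_j\in\mathcal L'$.

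By Step 2, the $f_j$ are independent of $(a_1,\dots,a_r)$ under $\mu_2$, and hence orthogonal to all polynomials in them. So $V$ and $\widehat\Pi_\tau$ have orthogonal column spaces, and likewise orthogonal row spaces. All nonzero singular values of their sum $\Pi_\tau$ equal $1$, so the same is true of $V$. Write $V=\sum_{j>r}a_jb_j$ with orthonormal factors, and append these features with $t_j=\tau$. The hypothesis now holds for all $\sigma\ge\tau$.

In the limit, $M/(\rho\psi\psi')=1+\sum_\tau\tau\Pi_\tau=\prod_iK_{t_i}(a_i,b_i)$ in $L^2(\mu_2\otimes\nu_2)$. The product is nonempty because the rank is at least two. So the block is Gaussian, a contradiction. ∎

Fix such $u$ and $k$, and take the largest $\tau$ that works for them. Put $q=k+1$ and $\zeta=e^{2\pi i/q}$. The next claim makes the cumulant quantitative.

**Claim 7.** *For every large integer $D_1$ there is an even $D\in[D_1,D_1^2]$, and a bounded function $v$ of mean $0$ and variance $1$ under $\nu_D$, with the following property. If $C\le P\le D_1/k$ and $\ell\ge CD_1^2$, then*

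$$\Big|\kappa_k^{\mu_D}\Big(\int U(\cdot,y)v(y)\,d\nu_D\Big)\Big|\ge C^{-D_1^2}\tau^\ell.$$

*Proof.* Fix a large even $D_0$ with $c_\tau(D_0)\ne0$. Expressing cumulants through moments of $k$ independent copies gives

$$z_D^k\,c_\tau(D)=\int\Phi(x_1,\dots,x_k)\prod_i\psi(x_i)^D\,d\mu^k$$

for a fixed function $\Phi$. Substitute $w=\prod_i(\psi(x_i)/\|\psi\|_\infty)^2$. For $D=D_0+2j$, the integral becomes $\|\psi\|_\infty^{2kj}\int w^jd\lambda$, where $\lambda$ is a finite signed measure on $(0,1]$ with nonzero total mass.

The polynomials $(1-(1-w)^J)^J$ tend to $1$ boundedly on $(0,1]$ as $J\to\infty$. They involve only exponents in $[J,J^2]$, and their coefficients have absolute sum at most $2^{J^2}$. So for large $J$, some $j\in[J,J^2]$ has $|\int w^jd\lambda|\ge2^{-J^2}/C$. Taking $J=\lceil D_1/2\rceil$ gives an even $D\in[D_1,D_1^2]$ with $|c_\tau(D)|\ge C^{-D_1^2}$.

Let $\tau'$ be the largest element of $\Theta$ below $\tau$. In $\delta_\ell$, keep the finitely many terms with $\theta_i\ge\tau$, bound the rest by (1), and expand $\Lambda$. If $P$ is large enough that $\theta_1^P<\tau$, then uniformly for $y$ in the support of $u$,

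$$\psi^PU=\psi^P\sum_{\sigma\ge\tau}\sigma^\ell U_\sigma+O(C^P\tau'^{\,\ell}).$$

Since $D\ge kP$, multilinearity yields

$$\kappa_k^{\mu_D}\Big(\int Uu\,d\nu\Big)=\sum_{\sigma\ge\tau}\sigma^\ell c_\sigma(D)+O(C^D\tau'^{\,\ell}).$$

For large $D_1$, the terms with $\sigma>\tau$ vanish by maximality of $\tau$. For $\ell\ge CD_1^2$, the error is at most half the remaining term. Finally, let $v$ be $z_D'u/\psi'^D$ divided by its norm in $L^2(\nu_D)$, which is at most $C^D$. ∎

**Moments from the oracle.** A *phase graph* is a bipartite graph with $n_1+n_2=n\ge3$ vertices, whose edge set $E$ is split into classes $E_t$, $t\in\mathbb Z_q$, of equal size. Given a function $U(x,y)$, put

$$Q=\sum_t\zeta^t\sum_{ij\in E_t}U(x_i,y_j).$$

**Claim 8.** *Let $m,D,L$ be even and let $P,\ell\ge3$ be odd. Suppose that $D\ge2+mP(|E|+1)$, $R\ge nD$ and $L\ge CP\ell R$. With an oracle for $\mathsf Z(M)$, one can compute in time polynomial in $L$ a number $S$ such that*

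$$\Big|\rho^{-L}S-\sum_{\text{leading blocks}}z_D^{n_1}z_D'^{\,n_2}\;\mathbb E[Q^m]\Big|\le C^R\theta^{P\ell},$$

*where the variables are independent with laws $\mu_D$ and $\nu_D$.*

*Proof.* We build gadgets on the $n$ vertices and identify each with its weight, as a function of those vertices.

The gadget $A_*$ replaces every edge by a path of length $P\ell$. The gadget $A_t$ does the same, except that it uses length $\ell$ on $E_t$ and length $2P\ell-\ell$ on $E_{t+1}$. All these gadgets have the same number of edges. Put

$$F=\sum_t\zeta^tA_*^P\,\Lambda\Big(\frac{A_t-A_*}{A_*}\Big).$$

This is a homogeneous polynomial of degree $P$ in the $q+1$ gadgets.

The gadget $B$ has a cycle through all $n$ vertices, and $(D-2-mP\deg i)/2$ loops at each vertex $i$. Each of its edges is replaced by a path of length $P\ell$ or $P\ell+1$, whichever respects the two sides.

Every monomial of $BF^m$ is then a simple bipartite graph that subdivides a connected $D$-regular multigraph. All monomials have the same number of edges. This number is at most $L$, and it is even because all degrees are even. Lengthen one path of $B$ so that it equals $L$.

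There are at most $(mP+1)^{q+1}$ monomials, and their coefficients have absolute sum at most $C^R$. Oracle calls with $O(L)$ bits therefore give $S=\int BF^m$ up to an error of $C^R\rho^L\theta^{P\ell}$.

By connectedness, the integral is a sum over blocks. On a block of rank one, $A_t=A_*$ and so $F=0$. Each monomial consists of at most $R/2$ paths, so the blocks of norm at most $\rho'$ contribute at most $C^R\rho'^{\,L-R}$ in total. This is within the allowed error by the choice of $L$.

On a leading block, divide each path weight by its power of $\rho$. Replace each path of length at least $P\ell$ by the product of the top singular functions at its ends. By (1), this changes the integrand by at most $C^R\theta^{P\ell}$. Afterwards

$$A_*=\Psi:=\prod_{ij\in E}\psi(x_i)\psi'(y_j),\qquad A_t=\Psi\prod_{e\in E_t}(1+w_e),$$

where $w_e$ is $\delta_\ell/(\psi\psi')$ evaluated at the ends of $e$.

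Since $\Lambda$ truncates the logarithm, the polynomial

$$\Lambda\Big(\prod_{e\in E_t}(1+w_e)-1\Big)-\sum_{e\in E_t}\Lambda(w_e)$$

has only terms of total degree above $P$. It has degree at most $P$ in each $w_e$, and its coefficients have absolute sum at most $C^{P(|E|+1)}$. Multiplying by $\Psi^P$ clears all denominators, and $|\delta_\ell|\le C\theta^\ell$. Hence

$$|F-\Psi^PQ|\le C^{P(|E|+1)}\theta^{P\ell},\qquad |F|,\ |\Psi^PQ|\le C^{P(|E|+1)}.$$

So $BF^m$ is within $C^R\theta^{P\ell}$ of $B\Psi^{mP}Q^m=Q^m\prod_i\psi(x_i)^D\prod_j\psi'(y_j)^D$. Integrating proves the claim. ∎

**Tilings from moments.** Let $s\ge4$ be even. Take the $s\times s$ torus with single horizontal edges and bundles of $k/2-1$ parallel vertical edges. Subdivide every edge once to obtain a bipartite graph $H$. Its left nodes have degree $k$ and its right nodes have degree $2$. It has $m=ks^2$ edges and $h=m/k+m/2$ nodes.

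A *tiling instance* $T$ gives each node $o$ a set $T_o\subseteq\{0,1\}^{\partial o}$, where $\partial o$ is its set of edges. Let $\#T$ count the edge labelings whose restriction to each $\partial o$ lies in $T_o$.

Computing $\#T$ is #P-hard. Given a CNF formula, take $s$ larger than its numbers of variables and clauses. Force equal bits within each bundle and across each right node. Each row carries the value of one variable horizontally, and unused rows carry $0$. Each column carries the running disjunction of one clause vertically, and unused columns carry $0$. The last row requires $1$ in every clause column and resets it to $0$. Tilings then correspond bijectively to satisfying assignments.

For $N\ge0$, define a phase graph as follows. Its vertices are the tuples $(o,\sigma,\omega,j)$, where $o$ is a node of $H$, $\sigma\in T_o$, $j\in[N]$, and $\omega\in\mathbb Z_q^{\partial o}$ has coordinate sum $0$. For each edge $e=oo'$ of $H$, join $(o,\sigma,\omega,j)$ to $(o',\sigma',\omega',j')$ whenever $\sigma_e=\sigma'_e$. Put this edge in class $\omega_e+\omega'_e$. The classes have equal size because $\omega_e$ is equidistributed. Let $Q_N$ be the associated sum.

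**Claim 9.** *Let $U\in L^m$ be a real function on a product of two probability spaces. Then $\mathbb E[Q_N^m]$ is a polynomial in $N$ of degree at most $h$. Its coefficient of $N^h$ is $\#T\cdot W$, where $W\ge0$ does not depend on $T$. Moreover, for every bounded $v$ of mean $0$ and variance $1$,*

$$W\ge\kappa_k\big(\mathbb E_y[U(\cdot,y)v(y)]\big)^{s^2}.$$

*Proof.* Define $W$ as the coefficient for the blank instance, in which every $T_o$ contains only the zero labeling. All quantities are continuous in $U\in L^m$, by Hölder's inequality. So we may assume $U=\sum_{i=0}^rf_i(x)g_i(y)$ with bounded factors, where the $g_i$ are orthonormal, $g_0=1$, and $g_1=v$ if $v$ is given. Then

$$Q_N=\sum_{e=oo'}\ \sum_{b\in\{0,1\}}\ \sum_iY_{o,e,b,i}\,Y_{o',e,b,i},\qquad Y_{o,e,b,i}=\sum_{\sigma:\sigma_e=b}\ \sum_{\omega,j}\zeta^{\omega_e}f_i(x_{o,\sigma,\omega,j}),$$

with $g_i$ in place of $f_i$ at right nodes.

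Consider a joint cumulant of some $Y$'s. By independence, it vanishes unless they all belong to one node $o$. In that case it is the product of four terms:

- $N$;
- the number of $\sigma\in T_o$ consistent with the chosen bits;
- the joint cumulant of the chosen $f_i$ or $g_i$;
- the sum $\sum_\omega\zeta^{\sum_en_e\omega_e}$, where $n_e$ counts the occurrences of $e$.

The last sum is $q^{\deg o-1}$ if all $n_e$, $e\in\partial o$, are congruent modulo $q$, and is $0$ otherwise. Since $\deg o<q$, a nonzero cumulant has order at least $\deg o$. If its order equals $\deg o$, it uses each edge of $\partial o$ exactly once.

Expand $\mathbb E[Q_N^m]$ over the choice of $m$ summands and over partitions of their $2m$ factors. Each part contributes one factor $N$. A nonzero term has at most $m/k+m/2=h$ parts, with equality only when every part has the minimum order.

In that case, if $o$ carries $b_o$ parts, each edge at $o$ was chosen exactly $b_o$ times. As $H$ is connected, all $b_o$ are equal. As $m$ edges were chosen, they all equal $1$. So each edge is chosen once, and the partition is determined.

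Summing over the bits gives $\#T$. Summing over the indices contracts the cumulant tensors along $H$. At a right node, the tensor is the identity on indices $i\ge1$ and is zero on index $0$. Thus

$$W=m!\,\prod_oq^{\deg o-1}\cdot w,$$

where $w$ is the contraction over the torus of the real symmetric tensor $\mathcal K=(\kappa(f_{i_1},\dots,f_{i_k}))_{i_1,\dots,i_k\ge1}$.

Let $\mathcal R$ be the transfer matrix of one row of the torus, and let $\mathcal S=\mathcal K(\cdot,\cdot,1,\dots,1)$. Both are real symmetric matrices. For such a matrix and even $s$, the trace of the $s$-th power is nonnegative and at least the $s$-th power of any diagonal entry. Therefore

$$w=\operatorname{tr}\mathcal R^s\ \ge\ (\mathcal R_{\mathbf 1,\mathbf 1})^s=(\operatorname{tr}\mathcal S^s)^s\ \ge\ \kappa_k(f_1)^{s^2}.$$

Since $f_1=\mathbb E_y[U(\cdot,y)v(y)]$, the claim follows. ∎

**The reduction.** Given $T$, form the phase graphs for $N=0,\dots,h$, both for $T$ and for the blank instance. Add isolated vertices so that they all have the same $n_1$ and $n_2$. Let $e_*$ bound their numbers of edges. Choose, in this order:

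1. an odd $P\ge C$ with $\theta^P\le\tau^{s^2}/2$;
2. a large $D_1\ge2+mP(e_*+1)$, and $R=nD_1^2$;
3. an odd $\ell\ge CR$;
4. an even $L\ge CP\ell R$.

All of these can be taken polynomial in $s$, using finitely many integer constants that depend on $M$. The values of $\rho$, $\theta$ and $\tau$ need not be computed.

Apply Claim 8 for every $N$ and every even $D\in[D_1,D_1^2]$. Take the $h$-th finite difference in $N$, and sum over $D$. By Claim 9, the result is

$$\rho^L(\#T\cdot W_*+\epsilon),\qquad|\epsilon|\le C^R\theta^{P\ell}\le C^R2^{-\ell}\tau^{\ell s^2}.$$

Here $W_*$ is the same for both instances, and it is a sum of nonnegative terms. By Claims 7 and 9, one term is at least $(C^{-D_1^2}\tau^\ell)^{s^2}\ge C^{-R}\tau^{\ell s^2}$. So $|\epsilon|/W_*\le C^R2^{-\ell}\le2^{-m-4}$, by the choice of $\ell$.

The blank instance has one tiling, and $\#T\le2^m$. The quotient of the two results is therefore at distance less than $1/2$ from $\#T$, and rounding its real part gives $\#T$. ∎

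### A.2 THEOREM 2 (Languages that are not box-balanced are #P-hard)

**Claim 10.** *A piecewise polynomial kernel has no Gaussian block.*

*Proof.* Suppose it has one. Some open box, on which $M$ is a nonzero polynomial, meets this block in a rectangle of positive measure. On that box, $M$ has rank less than some integer $r$.

Draw $x_1,\dots,x_r$ and $y_1,\dots,y_r$ independently from the normalizations of $\alpha^2\mu$ and $\beta^2\nu$. With positive probability, the matrix $(M(x_i,y_j))$ has positive entries and determinant zero.

Up to positive row and column factors, this matrix is $(C_{ij}e^{\gamma A_iB_j})$. Here $\gamma>0$, the variables $A_i=a_1(x_i)$ and $B_j=b_1(y_j)$ are independent standard Gaussians, and $(C_{ij})$ is independent of them. For fixed positive $C_{ij}$, the determinant is real analytic in $(A,B)$. It is not identically zero, because the diagonal term dominates when $A_i=B_i=\lambda i$ and $\lambda\to\infty$. So it is almost surely nonzero, a contradiction. ∎

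If $M$ is a marginal of an instance, then $Z_M(G)$ is the value of the instance that places one copy on each edge of $G$, with fresh internal variables. By Theorem 1 and Claim 10, we obtain hardness unless

$(*)$ *in every marginal, almost every two rows are linearly dependent or orthogonal.*

It remains to derive (B1)–(B3) from $(*)$.

**(B1).** This is immediate for unary factors. Suppose that $f$ equals different polynomials $P_1\ne0$ and $P_2$ on the two sides of a facet that is not axis-parallel. Write its hyperplane as $x=\lambda(\mathbf y)$, where $x$ is one argument and $\lambda$ is affine and nonconstant. By symmetry, let $P_1$ apply where $x<\lambda(\mathbf y)$. Choose an open box $I\times O$ around a point of the facet that meets no other hyperplane and has $I\subseteq\lambda(O)$.

Take $x<x'$ in $I$, and consider two nonempty open subsets of $O$.

- Where $\lambda(\mathbf y)>x'$, the two rows are $P_1(x,\cdot)$ and $P_1(x',\cdot)$.
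- Where $x<\lambda(\mathbf y)<x'$, they are $P_1(x,\cdot)$ and $P_2(x',\cdot)$.

For almost all pairs, the first set shows that the rows are not orthogonal. By $(*)$, $f(x',\cdot)=tf(x,\cdot)$ for some $t$. Then $P_1(x',\cdot)=tP_1(x,\cdot)=P_2(x',\cdot)$ as polynomials. Hence $P_1=P_2$, a contradiction.

So $f$ is a single polynomial on each product of cells. Consider a slab $\{x_i\in J_a\}$ on which $f\neq0$. Almost every two of its rows are non-orthogonal, hence proportional. On this slab, $f$ is therefore a polynomial $g_{f,i}(x_i)$ times a function of the other arguments. We may take $g_{f,i}$ to be a nonzero slice of $f$ at a rational point. On slabs where $f=0$, set $g_{f,i}=1$.

On each product of cells, the rational function $f/\prod_ig_{f,i}$ depends on none of its arguments. It is a constant, which we take as the value of $c_f$.

**(B3).** Given (B1), a marginal equals the corresponding entry of its mass matrix times positive row and column factors. So $(*)$ makes every mass matrix block-rank-one, including those indexed by tuples.

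**(B2).** Assume $p\ge2$, as otherwise there is nothing to prove. Let $r$ be the maximum arity, and create $pr$ variables, called *clones*, for each triple in $[p]^3$. For each $f$ and all $d,d',d''\in\operatorname{supp}c_f$, apply $f$ to every tuple of distinct variables whose $i$-th entry is a clone of $(d_i,d_i',d_i'')$. The three coordinate projections $e_1,e_2,e_3$ are feasible cell assignments.

Let $\mathbf x$ list the clones of the triples $(a,b,b)$, and let $\mathbf y$ list those of the triples $(a,a,b)$ with $a\ne b$. Then $e_2=e_3$ on $\mathbf x$, and $e_1=e_2$ on $\mathbf y$. So the mass matrix is positive at

$$(e_1\mathbf x,e_1\mathbf y),\qquad(e_2\mathbf x,e_1\mathbf y),\qquad(e_2\mathbf x,e_3\mathbf y).$$

Being block-rank-one, it is also positive at $(e_1\mathbf x,e_3\mathbf y)$. Take a feasible assignment extending this pair. Let $\varphi$ send each triple to a value taken by at least $r$ of its clones. Then $\varphi$ satisfies the Mal'tsev identities. It preserves each support, because distinct clones with the required values can always be chosen. ∎

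### A.3 PROPOSITION 3 (Conditional probabilities)

Glue two copies of the instance along $X_1,\dots,X_{i-1}$. The mass matrix of the two copies of $X_i$ is

$$N(a,b)=\sum_{d\in[p]^{i-1}}\gamma(d)F_i(d,a)F_i(d,b),\qquad\gamma(d)=\prod_{v<i}\frac{\int_{J_{d_v}}G_v^2}{u_v(d_v)^2}>0.$$

If $N(a,b)>0$, then (B3) gives $N(a,a)N(b,b)=N(a,b)^2$. By equality in Cauchy–Schwarz, $F_i(\cdot,b)=t_{ab}F_i(\cdot,a)$ for a constant $t_{ab}$. If $N(a,b)=0$, the two functions have disjoint supports, and we put $t_{ab}=0$. Wherever $F_i(d,a)>0$, it follows that $F_{i-1}(d)=F_i(d,a)\sum_bt_{ab}$. ∎

### A.4 THEOREM 4 (Correctness and complexity of BOX-WMI)

For feasible $d$, Proposition 3 and telescoping give

$$F_i(d_1,\dots,d_i)=F(d)\Big/\prod_{j>i}\pi_j(d_j).$$

By downward induction, the algorithm has $s_b=F_i(d_1,\dots,d_{i-1},b)$ and computes $\pi_i$ correctly. It returns $F_0$, which is the answer.

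Constraint satisfaction over a fixed finite set of relations with a Mal'tsev polymorphism is solvable in polynomial time [16]. Since $\varphi(a,a,a)=a$, we may include the singleton relations. So feasible extensions can be found in polynomial time.

Each $u_v(a)$ is an integral of a product of linearly many fixed univariate polynomials. The values of $F$ have a common denominator of polynomial bit length, and each $\pi_i(a)$ is a quotient of two sums of these values. So all numbers have polynomial bit length. ∎

### A.5 THEOREM 5 (Decidability)

As shown in A.2, (B1) holds exactly when each factor is a single polynomial on each product of cells and has rank at most one on each slab. This is a finite linear algebra check, and it produces $c_f$ and $g_{f,i}$. Condition (B2) is a finite search. We assume (B1) and decide (B3).

**Passing to a power.** A nonnegative matrix $N$ is block-rank-one exactly when, for all $a,a',b,b'$,

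$$N_{ab}N_{a'b}N_{ab}N_{a'b'}=N_{ab}N_{a'b}N_{ab'}N_{a'b}.$$

Let the variables range over $\Omega=[0,1]^4$, and replace each factor by the product of its four coordinatewise copies. This language still has the form (B1), with four-dimensional boxes as cells. We keep the notation $c_f,g_{f,i}$ for it.

Write $Z_I(A,B)$ for the integral of an instance $I$ restricted to $X_1\in A$ and $X_2\in B$. For finitely many triples of cells $A,B,B'$, where $B$ and $B'$ have equal volume, we must decide whether

$$Z_I(A,B)=Z_I(A,B')\quad\text{for all instances }I.\tag{3}$$

**A normal form.** A *port* is a pair $(f,i)$. Put two cells in the same *class* if, at every port $(f,i)$, their slices of $c_f$ in position $i$ are positive multiples of each other.

Absorb these multiples into the $g_{f,i}$, so that $c_f$ depends only on classes. Set $g_{f,i}=1$ on classes whose slice is zero. Then rescale each $g_{f,i}$ to have mean $1$ on each class, adjusting $c_f$ accordingly. The factors are unchanged, and all data remain rational. Let $g(x)$ be the vector of all $g_{f,i}(x)$. Laws of $g$ below refer to uniform $x$.

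**Claim 11.** *Statement (3) holds if and only if $g$ has the same law on $B$ and $B'$, and some permutation of the classes*

- *preserves every $c_f$;*
- *preserves the volume of each class and the law of $g$ on it;*
- *fixes the class of $A$ and sends the class of $B$ to that of $B'$.*

*Proof.* The integrand depends only on the class and the vector $g$ of each variable. So the conditions imply (3).

Conversely, draw independent uniform points $x_1\in A$, $x_2\in B$ and $x_3,x_4,\ldots\in\Omega$. Form the array of all values $f(x_{j_1},\dots,x_{j_r})$ with distinct indices. Its entries are bounded, and its joint moments are the normalized numbers $Z_I(A,B)$. Do the same with $B'$, using points $x_j'$. By (3), the two arrays have the same law, so we may couple the sequences to make the arrays equal.

Almost surely, all sampled values of $g$ are positive and every class occurs infinitely often. Then $x_j$ and $x_l$ are in the same class exactly when, at each port, the entries with $j$ at that port are a fixed positive multiple of those with $l$ there. Here the other indices avoid $j$ and $l$. So some permutation sends the class of $x_j$ to the class of $x'_j$ for all $j$.

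At a port with nonzero slice, the multiple is $g_{f,i}(x_j)/g_{f,i}(x_l)$. Averaging over the indices $j$ in the class recovers $1/g_{f,i}(x_l)$, by the law of large numbers. At a port with zero slice, the value is $1$. Hence $g(x_l)=g(x_l')$ for all $l$.

Equality of the arrays now shows that the permutation preserves each $c_f$. The empirical distributions show that it preserves the volumes and laws of the classes. The indices $l=1,2$ give the remaining conditions. ∎

**Comparing laws.** There are finitely many permutations to try. It remains to decide whether $g$ has the same law on two given unions of cells. The difference of the two moment generating functions is the entire function

$$E(t)=\sum_jr_j\int_{B_j}e^{\langle t,p_j(x)\rangle}dx,$$

with rational numbers $r_j$, rational boxes $B_j$ and rational polynomial maps $p_j$. We use two standard algorithms.

1. For each of these integrals, one can compute a holonomic left ideal of the Weyl algebra in $t$ that annihilates it [21]. The intersection of these ideals is computable and holonomic, and it annihilates $E$.
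2. From a holonomic ideal, one can compute a nonzero polynomial $b$ such that the ideal contains $b(\sum_it_i\partial_i)+\mathcal D$, where every term of $\mathcal D$ strictly raises the degree in $t$. This is the $b$-function for the weight $(1,\dots,1)$ [22, §5.1].

If $E\ne0$ and its lowest nonzero homogeneous part has degree $d$, applying this operator gives $b(d)=0$. So $E=0$ exactly when its homogeneous parts vanish in each degree that is a root of $b$. These are finitely many conditions on rational integrals of polynomials over boxes, and they can be checked exactly. ∎
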